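\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.5em}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\E}{\mathcal E}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Yb}{\overline{\mathcal Y}}
\newcommand{\Hs}{\mathsf H}
\newcommand{\cs}{c_{\sin}}
\newcommand{\cl}{c_{\mathrm{lat}}}
\newcommand{\epsN}{\epsilon_N^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
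\allowdisplaybreaks

\title{Chebyshev-Exact Acceleration under Hessian Variation:\\
The Optimal Gain up to a Polylogarithmic Remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two-step recurrences with positive step sizes and nonnegative
momenta that produce the Chebyshev minimax residual on $[\mu,L]$ after $N$
steps. We determine their least first-order sensitivity $A_N$ to stepwise
Hessian perturbations:
\[
 \inf A_N^2=\Bigl(\frac{2\epsN}{L-\mu}\Bigr)^2
 \bigl(\cs N^3-\cl N+O(\log^{13}N)\bigr),
\]
with explicit constants $\cs,\cl$, uniformly in $0<\mu<L$. The sine--Jacobi
recurrence has the same expansion. It is therefore optimal within a factor
$1+O(N^{-3}\log^{13}N)$, which replaces the asymptotic factor $1.000004$ of
Pasechnyuk-Vilensky and Tak\'a\v c. Any recurrence that does at least as well
has the same Green diagonal up to $O(\log^7N)$ in every entry.

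The proof represents each recurrence by a layered density that has exactly the
limiting spectrum. A monotonicity property of the spectral multipliers and a
spectral gap give a stability inequality for such densities. The term of order
$N$ comes from a cell problem, whose free parameter is fixed by coupling the
two ends of the spectral interval.
\end{abstract}

\section{Introduction}

\subsection{The question}

Let $0<\mu<L$, $\Delta=L-\mu$, $z_0=(L+\mu)/\Delta$ and $\epsN=1/T_N(z_0)$. A
two-step recurrence $\mathcal R$ of length $N$ has step sizes $\gamma_j>0$ and
momenta $\beta_j\ge0$, with $\beta_0=0$. If step $j$ uses the Hessian $H_j$,
the error is propagated by
\[
 \mathbf p_{-1}=0,\qquad \mathbf p_0=I,\qquad
 \mathbf p_{j+1}=\bigl((1+\beta_j)I-\gamma_jH_j\bigr)\mathbf p_j-\beta_j\mathbf p_{j-1}.
\]
The class $\mathfrak E_N(\mu,L)$ of \emph{terminal-exact} recurrences is defined
by requiring $\mathbf p_N=\epsN T_N(z_0I-2H/\Delta)$ whenever all $H_j$ equal
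$H$. Its members differ once $H_j=H+B_j$. The \emph{Hessian-drift gain}
$A_N(\mathcal R)$ is the norm of the derivative of $\mathbf p_N$ at $B=0$, from
$(\sum_j\|B_j\|_{\rm HS}^2)^{1/2}$ to the Hilbert--Schmidt norm, maximized over
all dimensions and all symmetric $H$ with $\mu I\preceq H\preceq LI$.

Pasechnyuk-Vilensky and Tak\'a\v c introduced this gain and the sine--Jacobi
recurrence $\mathcal R_N^\star$ in \cite{I}. In \cite[Theorem~1.2]{II} they
proved, with computer assistance, that
\[
 \limsup_{N\to\infty}\ \sup_{0<\mu<L}\
 \frac{A_N(\mathcal R_N^\star)}{\inf_{\mathcal R\in\mathfrak E_N(\mu,L)}A_N(\mathcal R)}
 <1.000004 ,
\]
and they conjectured that the limit is one \cite[Hypothesis~1]{II}. We ask how
far $\mathcal R_N^\star$ is from the optimum at a finite horizon. The
conjecture concerns the term of order $N^3$ in the normalized squared gain. We
show that $\mathcal R_N^\star$ is optimal in all terms down to a power of
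$\log N$.

\subsection{Main results}

Let $\Yb_N$ be the set of real symmetric tridiagonal matrices with nonnegative
off-diagonal entries and characteristic polynomial $2^{1-N}T_N$. It
parametrizes $\mathfrak E_N(\mu,L)$ through a bijection $J\mapsto\mathcal R_J$,
and $J_N^\star$ denotes the matrix of $\mathcal R_N^\star$. For $J\in\Yb_N$ put
\[
 d_i(J)=[(I-J)^{-1}]_{ii},\qquad \E_N(J)=\sum_{i=1}^Nd_i(J)^2 ,
\]
and let $J^-\in\Yb_N$ be $J$ with its diagonal negated. With $\mathbf K$ the
complete elliptic integral in the parameter convention, define
\[
 P(z)=\frac2\pi\mathbf K\Bigl(\frac{1-z}2\Bigr),\qquad
 p_*(t)=P(\cos\pi t)P(-\cos\pi t),\qquad \phi_*(t)=p_*(t)\sin\pi t,
\]
\[
 \cs=\int_0^1\phi_*^2=1.14269\ldots,\qquad
 \cl=\frac{\pi^2}{24}\int_0^1p_*^2\approx1.47 .
\]
Throughout, $N\ge2$. The letter $C$ and the constants implied by $O$ are
absolute.

\begin{theorem}[Green energies of the Chebyshev fiber]\label{thm:energy}
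For every $J\in\Yb_N$:
\begin{enumerate}
\item $\max\{\E_N(J),\E_N(J^-)\}\ge\cs N^3-\cl N-C\log^{13}N$;
\item $\E_N(J)\ge\cs N^3-CN\log^2N$.
\end{enumerate}
Moreover, $\E_N(J_N^\star)=\cs N^3-\cl N+O(\log^2N)$.
\end{theorem}

Part (ii) and the last assertion prove Hypothesis~1 of \cite{II}. Part (i)
gives the much finer statement for the gain.

\begin{theorem}[The optimal gain]\label{thm:main}
For all $N\ge2$ and $0<\mu<L$,
\[
 \inf_{\mathcal R\in\mathfrak E_N(\mu,L)}\Bigl(\frac{\Delta A_N(\mathcal R)}{2\epsN}\Bigr)^2
 =\cs N^3-\cl N+O(\log^{13}N),
\]
and
\[
 1\le\frac{A_N(\mathcal R_N^\star)}{\inf_{\mathcal R\in\mathfrak E_N(\mu,L)}A_N(\mathcal R)}
 \le1+C\,\frac{\log^{13}N}{N^3}.
\]
The same holds if the perturbations $B_j$ are required to be symmetric.
\end{theorem}

\begin{theorem}[Rigidity]\label{thm:rigid}
If $A_N(\mathcal R_J)\le A_N(\mathcal R_N^\star)$, then
$\max_i|d_i(J)-d_i(J_N^\star)|\le C\log^7N$.
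\end{theorem}

Away from the ends of the chain the entries $d_i(J_N^\star)$ are of order $N$.
We have not tried to lower the exponents of the logarithms.

\subsection{Structure of the argument}

\emph{Step 1: an exact embedding} (Section~\ref{sec:embed}). We associate with
$J$ a density $\sigma_J$ on the line, made of $2N$ layers. Its spectrum is
exactly that of the limiting sine density $m_*$. The numbers $d_i/N$ are cell
averages of $\sqrt{\sigma_J}$ in a suitable coordinate.

\emph{Step 2: stability of the sine density} (Section~\ref{sec:stab}). We
expand the gradient of $\int m^{3/2}$ at $m_*$ in squared eigenfunctions. After
a multiple of the gradient of the second trace is removed, the coefficients are
monotone, so Ky Fan's inequality applies. The quadratic loss caused by the
second trace is absorbed by a spectral gap, in a neighborhood of $m_*$ that
contains all competitors.

\emph{Step 3: the lattice correction} (Section~\ref{sec:lattice}). Cell
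averaging changes the normalized energy at order $N^{-2}$. The change depends
on one free jump in each cell. The matrices $J$ and $J^-$ have opposite
reflection coefficients between cells, and this cancels the effect of the free
jumps. A direct expansion shows that $J_N^\star$ attains the resulting bound.

The proofs are in the appendices, in the same order. They need no numerical
certificate. They use some decimal values of elementary functions and rapidly
convergent series, and five decimals of $\cs$ from \cite{II}.

\subsection{Related work}

From \cite{I,II} we take the Jacobi parametrization, the sine density, the
centering lift, the feature operators, the ground coordinate and the cubic
tangent identity. The bounds of \cite{II} retain finitely many spectral
observations, and that paper shows that no smooth bound of this kind is locally
sharp at $m_*$. Step 2 uses every eigenvalue.

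The same authors treat the zeros of $P_n^{(\alpha,\beta)}$ in \cite{Res}. They
find the exact leading constant at $\alpha=\frac12$ from the second trace; the
present case is $\alpha=-\frac12$. They also study the relaxation by the mass
and the top eigenvalue, which we use for localization. In \cite{Grad} they show
that methods with longer memory attain $N^3+O(N)$ in place of the right side of
the first formula of Theorem~\ref{thm:main}.

Several classical ideas enter the proof. Layers of equal travel time go back to
Goupillaud \cite{Gou}. The sign change in Step 3 is the reflection rule for
canonical moments \cite{DS}. Biorthogonality of squared eigenfunctions is used
as in \cite{PT}, and the contour deformation in Appendix~\ref{app:mult} is of
Froissart--Gribov type. Localization followed by a spectral gap is the scheme
of Bianchi and Egnell \cite{BE}.

\section{From recurrences to layered densities}\label{sec:embed}

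\subsection{The gain and the two endpoint energies}

We recall the following from \cite[Section~2]{II}. Let $P_j$ and $\widehat P_j$
be the characteristic polynomials of the blocks of $J$ on the indices
$1,\dots,j$ and $j+2,\dots,N$. Then $\sum_id_i=N^2$ and
\[
 A_N(\mathcal R_J)=\frac{2\epsN}{\Delta P_N(1)}
 \max_{x,y\in[-1,1]}\Bigl(\sum_{j<N}\widehat P_j(x)^2P_j(y)^2\Bigr)^{1/2}.
\]
The matrix $J_N^\star$ has zero diagonal and off-diagonal entries
\[
 \frac{\sin(i\pi/N)}{2\sqrt{\sin((i-\frac12)\pi/N)\sin((i+\frac12)\pi/N)}},
\]
and for it the maximum is attained at $(1,1)$.

The matrix $J^-$ is conjugate to $-J$ by a diagonal sign matrix, and
$|P_N(-1)|=P_N(1)$. The cofactor formula at $(1,1)$ and $(-1,-1)$ therefore
gives
\begin{equation}\label{eq:corners}
 \Bigl(\frac{\Delta A_N(\mathcal R_J)}{2\epsN}\Bigr)^2\ge\max\{\E_N(J),\E_N(J^-)\},
 \qquad\text{with equality for }J=J_N^\star .
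\end{equation}
Both values are realized by scalar perturbations, of $H=\mu$ and of $H=L$. So
\eqref{eq:corners} also holds for symmetric perturbations.

\subsection{Densities and the sine density}

For $0\le m\in L^1(\R)$ put $E(m)=\int m^{3/2}$, and let $K_m$ be the operator
with kernel $\sqrt{m(x)}e^{-|x-y|}\sqrt{m(y)}$. Its nonzero eigenvalues
$\lambda_j(m)$ are the numbers $2/\omega^2$ for which $-u''+u=\omega^2mu$ has a
nonzero solution in $H^1(\R)$. They are also the nonzero eigenvalues of
$\mathcal K_m=\int v_x\otimes v_x\,m(x)\dd x$, where the $v_x$ are unit vectors
in a Hilbert space with $\ip{v_x}{v_y}=e^{-|x-y|}$ \cite[Appendix~A]{II}. Put
\[
 \Lambda_j=\frac2{\pi^2(j+\frac12)^2}\quad(j\ge0),\qquad
 \sum_j\Lambda_j=1,\qquad\sum_j\Lambda_j^2=\tfrac23 .
\]
We call $m$ \emph{isospectral} if $\lambda_j(m)=\Lambda_j$ for all $j$.

For real $\sigma\in L^1$ and $U,V\in\Hs:=H^1(\R)$ define
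\[
 \|\sigma\|^2=\|\mathcal K_\sigma\|_{\rm HS}^2=\iint e^{-2|x-y|}\sigma(x)\sigma(y)\dd x\dd y,
 \qquad \ip UV_\Hs=\int UV+\tfrac14U'V' .
\]
Then $\int U\sigma=\ip U{e^{-2|\cdot|}*\sigma}_\Hs$. Hence $\|\cdot\|$ is the
dual norm of $\|\cdot\|_\Hs$, and $\|U\|_\infty\le\|U\|_\Hs$.

The \emph{sine density} is $m_*=n_*^2$, where $n_*(X_*(t))=\phi_*(t)$,
$X_*'=1/\phi_*$ and $X_*(\frac12)=0$. We use these facts from
\cite[Sections~2.3 and~4.3, Appendix~B]{II}.
\begin{itemize}
\item $X_*$ maps $(0,1)$ onto $\R$. The density $m_*$ is even and isospectral,
with $\int m_*=\int n_*=1$ and $E(m_*)=\cs\in(1.14269,1.14270)$.
\item With the Legendre polynomials $\mathsf P_j$, put
$\upsilon_j(t)^2=\pi(j+\frac12)\sin(\pi t)\mathsf P_j(\cos\pi t)^2$. Then
$\int_0^1\upsilon_j^2=1$ and $\phi_*=\sum_j\Lambda_j\upsilon_j^2$ uniformly. The
unit eigenvectors $e_j$ of $\mathcal K_{m_*}$ satisfy
$\ip{v_x}{e_j}^2=\Lambda_j\upsilon_j(t)^2/\phi_*(t)$ at $x=X_*(t)$.
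\item The functions $\sqrt{\sin\pi t}\,P(\pm\cos\pi t)$ solve
$-y''=\pi^2y/(4\sin^2\pi t)$ and have Wronskian of modulus $2$.
\item With $\varpi=e^{2|X_*(t)|}$ and Jacobi's theta functions at the nome
$e^{-\pi\varpi}$, one has $p_*=\varpi\vartheta_3^4$ and
$\phi_*=2\varpi\vartheta_2^2\vartheta_4^2$.
\end{itemize}
Write $W=e^{-2|\cdot|}*m_*$ and $\dist(m)=\inf_a\|m(\cdot+a)-m_*\|$.

\begin{lemma}[Shape of the profile]\label{lem:shape}
Put $n_0=\phi_*(\frac12)=1.39320\ldots$ and $\underline t=\min(t,1-t)$.
\begin{enumerate}
\item $\phi_*$ is concave and $\phi_*\ge4n_0t(1-t)$. Also
$\phi_*/\underline t$ and $\phi_*'$ are $O(\log(1/\underline t))$, while
$\phi_*''=O(\underline t^{-1})$ and $\phi_*'''=O(\underline t^{-2})$.
\item $\frac{2j+3}4\int_0^1\phi_*^j\phi_*'^2=\int_0^1\phi_*^j(1+\frac{\pi^2}4p_*^2)$
for $j=0,1,2$. In particular $\cl=\frac18\int_0^1\phi_*'^2-\frac16$.
\item $\phi_*p_*^2\le3$.
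\end{enumerate}
\end{lemma}

\subsection{The layered density of a Jacobi matrix}

Let $\Y_N\subset\Yb_N$ consist of the matrices with positive off-diagonal
entries. For $J\in\Y_N$ we use the centering lift of \cite[Appendix~A.2]{II}.
Let $\mathsf B$ be the lower bidiagonal Cholesky factor of $(I+J)/2$. Let
$\widehat J$ be the Jacobi matrix of order $2N$ with zero diagonal and
off-diagonal entries $\hat a_{2i-1}=\mathsf B_{ii}$,
$\hat a_{2i}=\mathsf B_{i+1,i}$. Its characteristic polynomial is
$2^{1-2N}T_{2N}$. The numbers $w_r=\hat a_r[(I-\widehat J)^{-1}]_{r,r+1}>0$,
completed by $w_0=w_{2N}=0$, satisfy
\begin{equation}\label{eq:lift}
 D_r:=1+w_{r-1}+w_r,\qquad D_{2i-1}=2d_i,\qquad
 \hat a_r^2=\frac{w_r(1+w_r)}{D_rD_{r+1}} .
\end{equation}

\begin{definition}[Layered density]
Put $h=1/N$ and
\[
 \phi(t)=hw_r+2t-rh\qquad(rh/2\le t<(r+1)h/2,\quad0\le r<2N).
\]
Let $x(t)$ be an antiderivative of $1/\phi$; it maps $(0,1]$ onto
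$(-\infty,x(1)]$. Define $\sigma_J(x(t))=\phi(t)^2$, and $\sigma_J=0$ to the
right of $x(1)$. The \emph{cells} are $C_i=((i-1)h,ih]$. Put $I_i=x(C_i)$, with
the half-line $(x(1),\infty)$ added to $I_N$.
\end{definition}

\begin{proposition}[Exact embedding]\label{prop:embed}
The set $\Y_N$ is dense in $\Yb_N$. For $J\in\Y_N$:
\begin{enumerate}
\item $\sigma_J$ is isospectral;
\item the mean of $\phi$ on $C_i$ is $a_i=hd_i$, and $0\le\phi\le2a_i$ on $C_i$;
\item the numbers $(1+w_{2i}-w_{2i-1})/D_{2i}$ change sign when $J$ is replaced
by $J^-$.
\end{enumerate}
\end{proposition}

\section{Stability of the sine density}\label{sec:stab}

For $n,\nu\ge0$ we use the tangent identity
\begin{equation}\label{eq:tangent}
 n^3=\tfrac32\nu n^2-\tfrac12\nu^3+\rho(n,\nu),\qquad
 \rho(n,\nu)=(n-\nu)^2\bigl(n+\tfrac\nu2\bigr).
\end{equation}
It shows that $E(\sigma)\ge\mathcal L_\sigma(\nu)$ for every $\nu\in\Hs$, where
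\[
 \mathcal L_\sigma(\nu)=\tfrac32\int\nu\sigma-\tfrac12\int\nu_+^3 .
\]
We bound $\mathcal L_\sigma$ rather than $E$, because this form of the estimate
survives cell averaging.

\subsection{The spectral multipliers}

\begin{proposition}[Monotone multipliers]\label{prop:mult}
There are $g_0\ge g_1\ge\dots\ge0$ such that
$6W(x)-n_*(x)=\sum_jg_j\ip{v_x}{e_j}^2$. Consequently every isospectral
$\sigma$ satisfies
\begin{equation}\label{eq:kyfan}
 \int W(\sigma-m_*)=-\tfrac12\|\sigma-m_*\|^2,\qquad
 \int n_*(\sigma-m_*)\ge-3\|\sigma-m_*\|^2 .
\end{equation}
\end{proposition}

\subsection{Localization and the spectral gap}

The loss in \eqref{eq:kyfan} can be recovered only near $m_*$. The mass and the
top eigenvalue suffice to place every competitor there.

\begin{proposition}[Localization]\label{prop:loc}
If $\lambda_0(m)=\Lambda_0$, $\int m\le1+10^{-6}$ and $E(m)\le\cs+10^{-6}$, then
$\dist(m)\le0.047$.
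\end{proposition}

\begin{proposition}[Spectral gap]\label{prop:gap}
If $V\in\Hs$ is orthogonal in $\Hs$ to $W$, $W'$ and $n_*$, then
$\frac14\int V'^2\ge12.8\int n_*V^2$.
\end{proposition}

\begin{theorem}[Dual stability estimate]\label{thm:dual}
Let $\sigma$ be isospectral with $\eta:=\dist(\sigma)\le\frac1{20}$. After a
translation of $\sigma$, there is $V\in\Hs$ with $\|V\|_\Hs\le6\eta$ and
\[
 \mathcal L_\sigma(n_*+V)\ge\cs+\eta^2/25 .
\]
\end{theorem}

With Proposition~\ref{prop:loc}, this shows that the translates of $m_*$ are
the only minimizers of $E$ among isospectral densities.

\section{The lattice correction}\label{sec:lattice}

Put $\ell=\log N$. Given $J\in\Y_N$ and a continuous $\nu\ge0$, define
\[
 B_i=\int_{I_i}\rho(\sqrt{\sigma_J},\nu)\dd x,\qquad
 R_i=B_i-\int_{C_i}(\phi-a_i)^2\dd t .
\]
Since $N^{-3}\E_N(J)=\sum_iha_i^2$ and $E(\sigma_J)=\int_0^1\phi^2$, identity
\eqref{eq:tangent} gives, for $\nu\in\Hs$,
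\begin{equation}\label{eq:cells}
 N^{-3}\E_N(J)=\mathcal L_{\sigma_J}(\nu)+\sum_iR_i .
\end{equation}

\begin{proposition}[First cell estimate]\label{prop:first}
Let $N$ be large, $J\in\Y_N$ and $\E_N(J)\le\cs N^3$. After a translation of
$\sigma_J$, there is $V$ with $\|V\|_\Hs\le Ch\ell$ such that, for
$\nu=(n_*+V)_+$,
\[
 N^{-3}\E_N(J)\ge\cs+\sum_iR_i,\qquad
 R_i\ge\tfrac1{40}B_i-Ch^3\ell^2-r_i,
\]
where $r_i\ge0$ and $\sum_ir_i\le Ch^3\ell^2$.
\end{proposition}

On a typical cell, $R_i/h^3$ is bounded below by a quadratic polynomial in the
slope $s$ of $\phi_*$ and the jump $w_{2i-1}-w_{2i-2}$. Minimizing over the jump
in each cell separately would give a smaller value than that of $J_N^\star$.
Proposition~\ref{prop:embed}(iii) forces the jumps of $J$ and $J^-$ to have the
average value $s+1$, and this gives the sharp constant.

\begin{proposition}[Coupling the two ends]\label{prop:second}
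Let $N$ be large, $J\in\Y_N$ and $\max\{\E_N(J),\E_N(J^-)\}\le\cs N^3$. Then
\[
 \E_N(J)+\E_N(J^-)\ge2(\cs N^3-\cl N)-C\ell^{13}.
\]
If the left side is at most $2(\cs N^3-\cl N)+\ell^{13}$, then
$|d_i(J)-N\phi_*(ih)|\le C\ell^7$ for all $i$.
\end{proposition}

\begin{proposition}[The sine energy]\label{prop:sine}
$\E_N(J_N^\star)=\cs N^3-\cl N+O(\ell^2)$.
\end{proposition}

\section{Discussion}

We have not proved that $\mathcal R_N^\star$ is exactly optimal for every $N$.
It is optimal for $N=2,3$, where $N^{-3}\E_N(J_N^\star)$ equals $1$ and $19/18$
and meets the lower bound of \cite[Theorem~4.1]{Grad}. In general our estimates
do not resolve the first and last $O(\log^6N)$ cells, where the Taylor
expansion of the cell problem is not available. The method also leaves open the
coefficient of $N$ in $\inf_J\E_N(J)$, since the coupling requires control of
$J^-$. For the gain, that control is supplied by \eqref{eq:corners}.

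\appendix

\section{The profile and the layered density}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
The function $\phi_*$ is a product of two solutions with Wronskian $2$. Hence
\begin{equation}\label{eq:ode}
 \tfrac12\phi_*\phi_*''-\tfrac14\phi_*'^2+1=-\tfrac{\pi^2}4p_*^2,\qquad
 \phi_*\phi_*'''=-\pi^2p_*p_*' .
\end{equation}
The function $P$ is an integral of log-convex functions of $z$. So $P(z)P(-z)$
is even and log-convex, and $\phi_*'''\ge0$ on $(0,\frac12)$. Since
$\phi_*''(\frac12)<0$ by \eqref{eq:ode}, $\phi_*$ is concave. The difference
$\phi_*-4n_0t(1-t)$ vanishes at $0$ and to second order at $\frac12$. It
therefore equals $\phi_*'''(\xi)t(t-\frac12)^2/6\ge0$ on $(0,\frac12)$. The
endpoint bounds follow from the logarithmic expansion of $\mathbf K$ at $1$
\cite[\S19.12]{DLMF}. This proves (i).

For (ii), multiply the first identity of \eqref{eq:ode} by $\phi_*^j$ and
integrate by parts.

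For (iii), put $a=e^{-\pi\varpi}\le e^{-\pi}$. The theta series give
$\vartheta_3\vartheta_4\le1$, $\vartheta_2\le2a^{1/4}e^{a^2}$ and
$\vartheta_3\le e^{2a-a^2}$. Thus
\[
 \log(\phi_*p_*^2)\le F(\varpi):=\log8+3\log\varpi-\tfrac\pi2\varpi+12e^{-\pi\varpi}.
\]
At $\varpi=1,\frac54,\frac32,\frac74,2$ one finds $F<1.06$. Since $F''\ge-3$, we
get $F<1.06+\frac3{128}<\log3$ on $[1,2]$. Finally $F$ decreases on
$[2,\infty)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
On an irreducible Jacobi block, the eigenvalues and spectral weights are smooth
coordinates. So at any $J\in\Yb_N$ the map from the entries of the irreducible
blocks to the $N$ simple eigenvalues is a submersion. By the implicit function
theorem, the zero couplings can be made positive and the spectrum restored by a
small correction. This proves density.

(i) The function $\zeta=\phi e^{-2x}$ has a constant value $\zeta_r$ on layer
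$r$, and $\zeta_r/\zeta_{r-1}=w_r/(1+w_{r-1})$. Substituting $u=e^{-x}f(t)$
turns $-u''+u=\omega^2\sigma_Ju$, $u\in H^1$, into
\[
 -(\zeta f')'=\omega^2\zeta f,\qquad f(0)=0,\qquad f'(1)=0 .
\]
Normalize $f'(0)=1$, and put $f_r=f(rh/2)$ and $\xi=\cos(\omega h/2)$. Then
$f_1=\omega^{-1}\sin(\omega h/2)$, and
\[
 (\zeta_{r-1}+\zeta_r)\xi f_r=\zeta_{r-1}f_{r-1}+\zeta_rf_{r+1}\quad(0<r<2N),
 \qquad f'(1)=\frac{\xi f_{2N}-f_{2N-1}}{f_1}.
\]
Put $\zeta_{2N}=0$. The products of opposite off-diagonal coefficients of this
recurrence are
\[
 \frac{\zeta_r}{\zeta_{r-1}+\zeta_r}\cdot\frac{\zeta_r}{\zeta_r+\zeta_{r+1}}
 =\frac{w_r}{D_r}\cdot\frac{1+w_r}{D_{r+1}}=\hat a_r^2 .
\]
So $f'(1)$ is a fixed nonzero multiple of $\det(\xi I-\widehat J)$, hence of
$T_{2N}(\xi)=\cos\omega$. This extends to all $\omega$ by continuity. The
eigenvalues are therefore simple and correspond to $\omega=\pi(j+\frac12)$.

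(ii) The mean is $h(1+w_{2i-2}+w_{2i-1})/2=hd_i$, and $\phi\le h(1+w_r)$ on
layer $r$.

(iii) Put $\kappa_r=(1+w_r)/D_r$. Then $\kappa_1=1$ and
$\hat a_r^2=\kappa_r(1-\kappa_{r+1})$, so $J$ determines the $\kappa_r$
recursively. The relation $\mathsf B\mathsf B^T=(I+J)/2$ reads
\[
 \frac{1+J_{ii}}2=\kappa_{2i-1}(1-\kappa_{2i})+\kappa_{2i-2}(1-\kappa_{2i-1}),\qquad
 \frac{J_{i,i+1}^2}4=\kappa_{2i-1}(1-\kappa_{2i})\kappa_{2i}(1-\kappa_{2i+1}),
\]
where the second summand is zero for $i=1$. Replacing every $\kappa_{2i}$ by
$1-\kappa_{2i}$ negates $J_{ii}$ and preserves $J_{i,i+1}$. So the new sequence
belongs to $J^-$, by uniqueness of the Cholesky factor. The number in (iii) is
$2\kappa_{2i}-1$.
\end{proof}

\section{The spectral multipliers}\label{app:mult}

This appendix proves Proposition~\ref{prop:mult}. We write $\theta=\pi t$ and
$k_j=j+\frac12$.

\subsection{Expansion in squared eigenfunctions}

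Write $\phi_*^2/\sin\theta=F(\sin\theta)$. Then $F\in C[0,1]\cap C^1(0,1]$,
$F(0)=0$ and $F'(s)=O(\log^2(2/s))$. By Schl\"omilch's inversion formula
\cite[\S11.81]{WW}, the continuous function
$G(s)=s\int_0^{\pi/2}F'(s\sin\omega)\dd\omega$ satisfies
$F(s)=\frac2\pi\int_0^{\pi/2}G(s\sin\omega)\dd\omega$. The Legendre product
formula is
\[
 \mathsf P_j(\cos\theta)^2=\frac2\pi\int_0^{\pi/2}\mathsf P_j(1-2\sin^2\theta\sin^2\omega)\dd\omega .
\]
The Legendre series of $G$ in the variable $1-2s^2$ is uniformly Abel summable.
Hence there are numbers $f_j$ with
\begin{equation}\label{eq:abel}
 \phi_*^2=\lim_{r\uparrow1}\sum_jr^jf_j\Lambda_j\upsilon_j^2\qquad\text{uniformly}.
\end{equation}

Let $Q_j$ be the Legendre function of the second kind, with boundary values
$Q_j(\cos\theta-i0)=\mathsf Q_j+\frac{i\pi}2\mathsf P_j$. Put
$\mathsf a=\sqrt{\sin\theta}\,\mathsf P_j$,
$\mathsf c=\sqrt{\sin\theta}\,\mathsf Q_j$, and $[f,g]=fg'-f'g$ in the variable
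$\theta$. For $l\ne j$,
\[
 [\mathsf{ac},\upsilon_l^2]
 =\frac{([\mathsf a,\upsilon_l][\mathsf c,\upsilon_l])'}{k_j^2-k_l^2},
\]
and the product being differentiated vanishes at $0$ and $\pi$. For $l=j$ the
left side equals $\upsilon_j^2$. Thus
$\frac2\pi\int_0^\pi\mathsf{ac}\dd(\upsilon_l^2)=\delta_{jl}$. Since
$(\mathsf{ac})'$ is integrable, this functional is continuous in the uniform
norm. So for $\Phi=\phi_*$ and for $\Phi=\phi_*^2$, the coefficient of
$\upsilon_j^2$ is
\[
 \frac2{\pi^2}\operatorname{Im}\int_0^\pi\sin\theta\,Q_j(\cos\theta-i0)^2\dd\Phi .
\]

The integrand continues analytically to the half-strip
$0<\operatorname{Re}\theta<\pi$, $u=\operatorname{Im}\theta>0$. There $\Phi$ and
$\Phi'$ grow polynomially in $u$, while $\sin\theta\,Q_j^2=O(e^{-u})$. The
singularities at the two corners are integrable. Move the contour to the two
vertical sides, which contribute equally by symmetry. With
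$\chi_j(u)=\sqrt{\sinh u}\,Q_j(\cosh u)$, the coefficient becomes
\begin{equation}\label{eq:coef}
 \frac4{\pi^2}\int_{u=0}^\infty\chi_j^2\dd\bigl(\operatorname{Re}\Phi|_{\theta=iu}\bigr).
\end{equation}

Put $\psi(u)=\sqrt{\sinh u}\,P(\cosh u)$ and $b=\psi^2$. The reciprocal-modulus
transformation \cite[\S19.7]{DLMF} gives
\[
 P(-\cosh u+i0)=(y-i)P(\cosh u),\qquad
 y=\frac{\mathbf K(\operatorname{sech}^2(u/2))}{\mathbf K(\tanh^2(u/2))}.
\]
So $\phi_*=b(1+iy)$ at $\theta=iu$, and the Wronskian gives
$\mathrm dy/\mathrm du=-2/(\pi b)$. The variable $y$ decreases from $\infty$ to
$0$. By Jacobi's identities \cite[Chapter~20]{DLMF},
\begin{equation}\label{eq:b}
 b=2\vartheta_2^2\vartheta_3^2(e^{-\pi y})=\tfrac12\vartheta_2^4(z)
 =8\sum_{n\text{ odd}}\mathrm s(n)z^n=8(z+4z^3+6z^5+8z^7+\cdots),
\end{equation}
where $z=e^{-\pi y/2}$ and $\mathrm s(n)$ is the sum of the divisors of $n$. In
particular $b$ increases with $u$.

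From now on primes denote derivatives in $y$. Let $\mathbb E_j$ be the
expectation under the probability measure proportional to $\chi_j^2\dd b$.
Applying \eqref{eq:coef} to both choices of $\Phi$ gives
\[
 f_j=\mathbb E_j\,r_1,\qquad r_1=\bigl(b^2(1-y^2)\bigr)'/b' .
\]

Let $\mathsf w''=b^2$, with $\mathsf w,\mathsf w'\to0$ as $y\to\infty$. We have
$\chi_{j,uu}=(k_j^2-\frac1{4\sinh^2u})\chi_j$, and $\psi$ solves the same
equation with $k_j=0$. It follows that $Y=\chi_j^2/b$ satisfies
$\Lambda_jY'''=2b(bY)'$. Integration by parts gives
\[
 \int_0^\infty bY(b\mathsf w)'\dd y=-\frac{\Lambda_j}2\int_0^\infty Y'''\mathsf w\dd y
 =\Lambda_j\int_0^\infty bYb'\dd y .
\]
The boundary terms vanish, because $Y$ decays exponentially in $u$ as $y\to0$
and $\mathsf w$ decays exponentially as $y\to\infty$. Hence
$\Lambda_j=\mathbb E_j\,r_2$ with $r_2=(b\mathsf w)'/b'$. We define
\[
 g_j=6\Lambda_j-f_j=\mathbb E_j\,\Xi,\qquad\Xi=6r_2-r_1 .
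\]

\subsection{Monotonicity}

We claim that $\Xi'\le0$. Put $\beta=-b/b'$. By \eqref{eq:b}, $b$ is log-convex,
so $\beta'\ge0$; also $\beta\le2/\pi$. The function $\psi$ is concave in $u$,
and $(b^{-1/2})'=\frac\pi2\psi_u$. So $b^{-1/2}$ is convex in $y$, and it
vanishes at $y=0$. Since $(b^{-1/2})'=1/(2\beta\sqrt b)$, this gives
\[
 0\le\beta'\le\tfrac12,\qquad\beta\le y/2,\qquad\beta^2b\text{ is nonincreasing}.
\]
Moreover $-\mathsf w'=\int_y^\infty\beta\,(-b^2/2)'\ge\beta b^2/2$.
Differentiation now yields
\[
 r_2'=(1-\beta')\mathsf w'-\beta b^2\le-\tfrac12(3-\beta')\beta b^2,\qquad
 r_1'=-2b\Bigl[\frac{1-y^2}\beta+(3-\beta')y-\beta\Bigr].
\]
It is therefore enough to prove
\begin{equation}\label{eq:key}
 (3-\beta')\bigl(\tfrac32\beta b-y\bigr)+\beta+\frac{y^2-1}\beta\ge0 .
\end{equation}

For $y\ge1.2$ we have $z^2<0.0231$. Using $\mathrm s(n)\le n^2$ for $n\ge9$,
\eqref{eq:b} gives
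\begin{equation}\label{eq:bb}
 b\ge8z(1+4z^2+6z^4),\qquad-b'\le4\pi z(1+4z^2)(1+8z^2).
\end{equation}

\emph{The range $y\le1.2$.} At $y=1.2$, \eqref{eq:bb} gives
$\frac32\beta^2b>0.579$. By monotonicity this holds for all $y\le1.2$. So
$\beta$ times the left side of \eqref{eq:key} is at least
$(3-\beta')(0.579-y^2/2)+y^2-1$. This expression is affine in $\beta'$, and it
is positive at $\beta'=0$ and at $\beta'=\frac12$.

\emph{The range $y\ge1.2$.} If $\frac32\beta b\ge y$, all terms of
\eqref{eq:key} are nonnegative. Otherwise we may replace $3-\beta'$ by $3$. By
\eqref{eq:bb}, $\beta b\ge\frac{16}\pi(z-4z^3)$. Since $y^2-1>4/\pi^2$, the sum
of the last two terms decreases in $\beta\le2/\pi$. So the left side of
\eqref{eq:key} is at least
\[
 \Theta(y)=\frac{72}\pi(z-4z^3)-3y+\frac2\pi+\frac\pi2(y^2-1).
\]
Here $\Theta''\ge\pi$ because $36z^2<1$. Also $\Theta(1.7)>0.06$ and
$|\Theta'(1.7)|<0.01$. Hence $\Theta>0$, and the claim is proved.

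\begin{proof}[Proof of Proposition~\ref{prop:mult}]
By the claim, $\Xi$ is nondecreasing in $u$. It tends to $0$ as $u\to0$, so it
is nonnegative. The Wronskian $\chi_j\chi_{j+1,u}-\chi_{j,u}\chi_{j+1}$
increases to $0$ at infinity, so $\chi_{j+1}/\chi_j$ decreases. Chebyshev's
integral inequality gives $g_j\ge g_{j+1}\ge0$.

In particular the $f_j$ are bounded, and the series \eqref{eq:abel} converges
absolutely at $r=1$. Dividing it by $\phi_*$ gives
$n_*=\sum_jf_j\ip{v_x}{e_j}^2$. Also
$W(x)=\ip{\mathcal K_{m_*}v_x}{v_x}=\sum_j\Lambda_j\ip{v_x}{e_j}^2$. This proves
the expansion.

Let $\sigma$ be isospectral. Then $\|\sigma\|=\|m_*\|$, which is the first
identity of \eqref{eq:kyfan}. Ky Fan's inequality \cite{Fan} says that
$\sum_{j\le n}\ip{\mathcal K_\sigma e_j}{e_j}\le\sum_{j\le n}\Lambda_j$ for all
$n$. Summation by parts gives
\[
 \int(6W-n_*)\sigma=\sum_jg_j\ip{\mathcal K_\sigma e_j}{e_j}\le\sum_jg_j\Lambda_j
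 =\int(6W-n_*)m_* .
\]
Together with the first identity this is the second assertion.
\end{proof}

\section{Localization, the gap and the dual estimate}

\begin{proof}[Proof of Proposition~\ref{prop:loc}]
Put $k=\pi^2/4$, $Q(q)=q(2-q)$ and $m=n^2$. By \cite[Section~3.1]{II}, there is
an absolutely continuous $q:\R\to[0,2]$ with
\[
 q'=km-Q(q)\in L^1,\qquad q(-\infty)=0,\qquad q(+\infty)=2 .
\]
Translate $m$ so that $q(0)=1$.

\emph{The deficit.} Put $\nu_1=\sqrt{4.8/k}=1.394764\ldots$ and $b_0=0.9\nu_1$.
Let $\nu(q)\in[0,\nu_1]$ be the nonnegative root of $k\nu^3=Q(q)(3\nu+2b_0)$. By
\eqref{eq:tangent},
\[
 n^3+b_0n^2=k^{-1}\bigl(\tfrac32\nu(q)+b_0\bigr)q'+\rho(n,\nu(q)).
\]
This is the base identity of \cite{II} without the determinant term. With
$\nu=\nu_1s$ we have $Q=8s^3/(3+5s)$. Integration gives
\[
 E(m)+b_0\Bigl(\int m-1\Bigr)=\mathcal B+\int\rho(n,\nu(q))\dd x,
\]
\[
 \mathcal B=\nu_1\Bigl[\frac{3I}k-0.9\Bigl(1-\frac2k\Bigr)\Bigr],\qquad
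 I=\int_0^1\sqrt{1-\frac{8s^3}{3+5s}}\dd s .
\]
With $r=1-s$, the last integrand is $\sqrt{19r/8}\,F(r)$, where
\[
 F(r)^2=\frac{1-\frac{24}{19}r+\frac8{19}r^2}{1-\frac58r}
 =\frac{448}{475}-\frac{64}{95}r+\frac{27/475}{1-\frac58r}.
\]
The function $F$ is analytic on $|r|\le\frac32$ and bounded there by $1.7$. So
its Taylor coefficients satisfy $|F_j|\le1.7(2/3)^j$. The first thirty terms of
$\sum_jF_j/(j+\frac32)$ add up to more than $0.52812$, and the rest is below
$10^{-6}$ in modulus. Thus $I>0.81388$ and $\mathcal B>1.14241$. Therefore
\begin{equation}\label{eq:deficit}
 \int\rho(n,\nu(q))\dd x\le3\cdot10^{-4}.
\end{equation}

\emph{The ground coordinate.} Put $d=k\nu^2-Q$, regarded as a function of $q$ or
of $Q$. The cubic equation gives
\[
 \varrho:=\frac dQ=2+\frac{2b_0}\nu\ge3.8,\qquad
 \frac{\mathrm dd}{\mathrm dQ}=\frac{2(\varrho+1)^2}{3\varrho}-1\ge3 .
\]
This derivative is less than $4$ when $|q-1|\le10^{-3}$. Let
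$\bar q:\R\to[0,2]$ solve $\bar q'=d(\bar q)$ with $\bar q(0)=1$. Put
$\bar m=\nu(\bar q)^2$ and $e=q-\bar q$. We estimate $e$ on $x>0$; the other
half-line follows by $x\mapsto-x$, $q\mapsto2-q$.

First, $q\ge1-10^{-3}$ on $x>0$. Otherwise, since $q'\ge-1$, there is a set of
measure at least $10^{-3}$ on which $q'<0$ and $1-10^{-3}\le q\le1$. On this set
$n<0.64$ and $\nu>1.39$, so $\rho>0.39$. This contradicts \eqref{eq:deficit}.

Put $\bar u=\bar q-1\in[0,1]$. We have
$Q(\bar q)-Q(q)=e\,(2\bar u+e)$. The bounds on $\mathrm dd/\mathrm dQ$ and on
$q$ therefore give
\[
 e\,(d(\bar q)-d(q))\ge3e^2(\bar u+e_+-0.003).
\]
Maximizing over $n\ge0$ gives, for all real $p$,
\[
 p(n^2-\nu^2)\le\rho(n,\nu)+\tfrac23\nu p^2+\tfrac4{27}p_+^3 .
\]
Take $\omega=0.8/(1+3\bar u)$ and $p=k\omega e$. We use
$e'=d(q)-d(\bar q)+k(n^2-\nu(q)^2)$, $\bar u'\ge3.8(1-\bar u^2)$,
$\frac23k^2\nu\le5.67$ and $\frac4{27}k^3\omega^2\le3$. The result is
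\[
 \tfrac12(\omega e^2)'\le\rho(n,\nu(q))
 -\Bigl[\frac{0.93+2.4\bar u+2.64\bar u^2}{(1+3\bar u)^2}-0.0072\Bigr]e^2 .
\]
The fraction is at least $0.37$ on $[0,1]$. Since $e(0)=0$, integration over
both half-lines gives $0.36\int e^2\le3\cdot10^{-4}$.

\emph{The distance.} Put $\tilde q=(q+\bar q)/2$. Then
$k(m-\bar m)=e'+2(1-\tilde q)e$, and $\tilde q'+Q(\tilde q)\ge0$ by concavity of
$Q$. For $U\in C_c^\infty$,
\[
 \int\bigl(U'-2(1-\tilde q)U\bigr)^2
 =\int U'^2+\bigl(4-4Q(\tilde q)-2\tilde q'\bigr)U^2\le4\|U\|_\Hs^2 .
\]
Hence $\|m-\bar m\|\le\frac2k\|e\|_2<0.0235$. The same bound applies to a
translate of $m_*$, and the triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Regard $V$ as a function of $t$ through $x=X_*(t)$, and let $|\cdot|$ be the
norm of $L^2(0,1)$. Then $\int n_*V^2\dd x=|V|^2$ and
$\frac14\int V_x^2\dd x=\mathcal D(V):=\frac14\int_0^1\phi_*V_t^2\dd t$. Let
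$V_l$ be the coefficients of $V$ in the orthonormal Legendre basis of
$L^2(0,1)$. By Lemma~\ref{lem:shape}(i),
\begin{equation}\label{eq:leg}
 \mathcal D(V)\ge n_0\int_0^1t(1-t)V_t^2\ge n_0\sum_ll(l+1)V_l^2 .
\end{equation}
The three orthogonality conditions read
\[
 \int_0^1V\phi_*=0,\qquad\int_0^1V\phi_*\phi_*'=0,\qquad V_0+\mathcal D(V,\phi_*)=0 .
\]
We may treat the parts of $V$ that are odd and even about $t=\frac12$
separately.

\emph{Odd part.} The first Legendre coefficient of $\phi_*\phi_*'$ is
$-\sqrt3\,\cs$. By Lemma~\ref{lem:shape}(ii),(iii),
$|\phi_*\phi_*'|^2\le\frac47(\cs+\frac34\pi^2)<4.884$. Since
$3\cs^2/4.884>0.8$, the second condition gives $V_1^2\le0.2|V|^2$. Then
\eqref{eq:leg} gives $\mathcal D(V)\ge10n_0|V|^2>12.8|V|^2$.

\emph{Even part.} Put $\varphi=\phi_*-1$, $v=|\varphi|^2=\cs-1$,
$R=\mathcal D(\varphi)/v$ and $\alpha=6n_0$. By \eqref{eq:leg} and
Lemma~\ref{lem:shape}(ii),(iii),
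\[
 \alpha\le R\le\frac{1+\frac34\pi^2}{5v}<11.78 .
\]
The function $U=V-V_0+V_0\varphi/v$ is even and orthogonal to $1$ and to
$\varphi$. The first and third conditions give
\[
 |V|^2=|U|^2+\frac{\cs V_0^2}v,\qquad
 \mathcal D(V)=\mathcal D(U)-\frac{(R-2)V_0^2}v,\qquad
 \mathcal D(U,\varphi)=(R-1)V_0 .
\]
Put $X=\mathcal D(U)-\alpha|U|^2$. The form $\mathcal D-\alpha|\cdot|^2$ is
nonnegative on even functions of mean zero, so
$(R-1)^2V_0^2\le v(R-\alpha)X$. By \eqref{eq:leg}, the trace of $\mathcal D$ on
any two-dimensional space of such functions is at least $26n_0$. So
$X\ge(20n_0-R)|U|^2$. Therefore
\[
 \mathcal D(V)-12.8|V|^2\ge X\Bigl[1-\frac{12.8-\alpha}{20n_0-R}
 -\frac{(R-\alpha)(R-2+12.8\cs)}{(R-1)^2}\Bigr].
\]
Both fractions increase on $[\alpha,11.78]$. At $R=11.78$ they are less than
$0.277$ and $0.719$, so the bracket is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
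The function $a\mapsto\int W(x)\sigma(x+a)\dd x$ is positive, $C^1$, and vanishes
at infinity. Translate $\sigma$ so that its maximum is at $0$. Put
$U=e^{-2|\cdot|}*(\sigma-m_*)$ and $S=\int n_*(\sigma-m_*)$. Then
$\|U\|_\Hs=\eta$ and $\ip U{W'}_\Hs=0$. By \eqref{eq:kyfan},
$\ip UW_\Hs=-\eta^2/2$ and $S\ge-3\eta^2$.

We have $\|W\|_\Hs^2=\frac23$ and $\ip{n_*}W_\Hs=\cs$. So
$n^\perp=n_*-\frac32\cs W$ is orthogonal to $W$ and $W'$. By \eqref{eq:leg},
\[
 \|n^\perp\|_\Hs^2=1+\mathcal D(\phi_*)-\tfrac32\cs^2
 \ge1+6n_0(\cs-1)-\tfrac32\cs^2>0.234 .
\]
Let $\xi=\ip U{n^\perp}_\Hs/\|n^\perp\|_\Hs$, and let $U_0$ be the projection of
$U$ onto the orthogonal complement of $W,W',n_*$. Then
\[
 S=\|n^\perp\|_\Hs\,\xi-\tfrac34\cs\eta^2,\qquad
 \|U_0\|_\Hs^2=\eta^2-\tfrac38\eta^4-\xi^2 .
\]

Take $V=6U_0$, so that $\|V\|_\Hs\le0.3$, $\int Vm_*=0$ and
$\int V\sigma=6\|U_0\|_\Hs^2$. The Sz.-Nagy inequality
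$\int V^4\le3^{-1/2}\|V\|_2^3\|V'\|_2$ \cite{Nagy} and the Cauchy--Schwarz
inequality give $\int|V|^3\le0.76\|V\|_\Hs\int V^2$. With
Proposition~\ref{prop:gap},
\[
 \int(n_*+V)_+^3\le\cs+3\int n_*V^2+\int|V|^3
 \le\cs+3\int n_*V^2+\frac3{12.8}\int V^2\le\cs+\frac3{12.8}\|V\|_\Hs^2 .
\]
Since $6-36/12.8=3.1875$, we obtain
\[
 \mathcal L_\sigma(n_*+V)\ge\cs+\tfrac32\bigl(S+3.1875\|U_0\|_\Hs^2\bigr).
\]
If $\xi\ge0$, then $\xi\le\frac1{20}$ gives
$\|n^\perp\|_\Hs\,\xi\ge3.1875\xi^2$, and the parenthesis is at least
$2\eta^2$. If $\xi<0$, then $S\ge-3\eta^2$ gives
$\xi^2\le2.143^2\eta^4/0.234$. So $\|U_0\|_\Hs^2\ge0.9499\eta^2$, and the
parenthesis is at least $0.027\eta^2$. Both cases prove the theorem.
\end{proof}

\section{The cell estimates}

Write $\sigma=\sigma_J$ and $n=\sqrt\sigma$, so that $\int_{I_i}n\dd x=h$.
Functions of $x$ are regarded as functions of $t$ through $x(t)$. We use three
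elementary bounds:
\begin{equation}\label{eq:elem}
 \rho(n,\nu)\ge\tfrac12\nu^3-\nu^2n,\qquad
 \sum_i(\osc_{I_i}U)^2\le C\|U\|_\Hs^2,\qquad
 |n_*'|\le C\ell(n_*+h).
\end{equation}
The second is the Sobolev inequality on each interval. The third follows from
Lemma~\ref{lem:shape}(i), which gives
$|n_*'|=\phi_*|\phi_*'|\le Cn_*\log(e^2/n_*)$.

\subsection{The first estimate}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
\emph{Localization.} By Jensen's inequality, $|I_i|\ge h/a_i$. As in the packing
of \cite{II}, let $m$ equal $a_i^2$ on a subinterval of $I_i$ of that length,
and zero on the rest of $I_i$. Then $\int m=1$ and $E(m)=\sum_iha_i^2\le\cs$.
Both $m$ and $\sigma$ have mass $ha_i$ on $I_i$. So \eqref{eq:elem} gives
\[
 \|m-\sigma\|\le C\Bigl(\sum_ih^2a_i^2\Bigr)^{1/2}\le C\sqrt h ,
\]
and hence $|\lambda_0(m)-\Lambda_0|\le C\sqrt h$. Proposition~\ref{prop:loc},
applied to $\Lambda_0m/\lambda_0(m)$, shows that $\eta=\dist(\sigma)\le\frac1{20}$
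for large $N$.

Take $V$ from Theorem~\ref{thm:dual} and $\nu=(n_*+V)_+$. Then
\eqref{eq:cells} gives
\begin{equation}\label{eq:start}
 N^{-3}\E_N(J)\ge\cs+\eta^2/25+\sum_iR_i .
\end{equation}

\emph{The variance in a cell.} Put $e=\phi-\nu$, let $\bar e_i$ be its mean on
$C_i$, and put $o_i=\osc_{I_i}\nu$. Then
\begin{equation}\label{eq:B}
 B_i\ge\int_{C_i}e^2\Bigl(1+\frac\nu{2\phi}\Bigr)\dd t,\qquad
 \text{with equality for }i<N .
\end{equation}
We claim that
\begin{equation}\label{eq:var}
 R_i\ge\tfrac1{20}B_i-64ho_i^2 .
\end{equation}
Since $|\phi-a_i|\le a_i$, this is clear if $o_i\ge a_i/8$. Let $o_i<a_i/8$. If
$\nu\ge a_i/2$ on $C_i$, the weight in \eqref{eq:B} is at least $\frac98$.
Otherwise $\bar e_i\ge3a_i/8$ and $|e-\bar e_i|\le9a_i/8$. In both cases
$\int_{C_i}(e-\bar e_i)^2\le\frac9{10}B_i$. The claim follows from
\[
 \int_{C_i}(\phi-a_i)^2\le\tfrac{21}{20}\int_{C_i}(e-\bar e_i)^2+21ho_i^2 .
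\]

\emph{The oscillation.} Put $v=\|V\|_\infty\le6\eta$, $\omega_i=\osc_{I_i}V$ and
$M_i=\sup_{I_i}\nu\ge o_i$. Suppose first that $M_i\ge v+h$ and $o_i>0$. Choose
an interval $I'$ in the closure of $I_i$ on which $\nu$ passes from $M_i$ to
$M_i-o_i/2$ and stays between these values. By \eqref{eq:elem},
$B_i\ge M_i^3|I'|/16-M_i^2h$. There are two cases.
\begin{itemize}
\item If $|I'|\ge16\cdot2561\,h/M_i$, then $64ho_i^2\le B_i/40$.
\item Otherwise we use $|n_*'|\le C\ell M_i$ on $I'$ and get
$o_i\le Ch\ell+2\omega_i$.
\end{itemize}
If instead $M_i<v+h$, then $n_*\le2v+h$ on $I_i$. Since $n_*$ is unimodal, the
sum of $(\osc_{I_i}n_*)^2$ over all such cells is at most $2(2v+h)^2$.

Together with \eqref{eq:var} and \eqref{eq:elem}, this gives
\[
 R_i\ge\tfrac1{40}B_i-Ch^3\ell^2-r_i,\qquad r_i\ge0,\qquad
 \sum_ir_i\le Ch(\eta^2+h^2).
\]
Insert this into \eqref{eq:start}. Since $N^{-3}\E_N(J)\le\cs$, we obtain
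$\eta\le Ch\ell$ for large $N$. All assertions follow.
\end{proof}

\subsection{The second estimate}

\begin{proof}[Proof of Proposition~\ref{prop:second}]
Apply Proposition~\ref{prop:first} to $J$ and to $J^-$. We suppress the
superscript $\pm$ that distinguishes them until it is needed. Put
$\tau=X_*^{-1}(x)$, so that $n_*=\phi_*(\tau)$ and $\mathrm d\tau=n_*\dd x$. Let
$0=\tau_0<\dots<\tau_N=1$ be the values of $\tau$ at the ends of the intervals
$I_i$. Put $\varepsilon=h\ell^6$.

Call cell $i$ \emph{inner} if $[\tau_{i-1},\tau_i]$ meets
$[\varepsilon,1-\varepsilon]$. Call it \emph{regular} if it is inner and
$B_i\le h^3\ell^8$. Define
\[
 \mathsf D=\sum_\pm\Bigl(\sum_{i\text{ regular}}h\bar e_i^2+\sum_{i\text{ not regular}}B_i\Bigr),
 \qquad
 \delta=\varepsilon+\sqrt{\frac{\mathsf D}\varepsilon}+\frac{\mathsf D}{h^2\ell^8}.
\]

\emph{Regular cells.} Let $i$ be regular and $M=\sup_{I_i}n_*$. Then
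$M\ge\varepsilon$. Suppose that $|I_i|\ge80h/M$. On a subinterval of this length
containing a maximum point of $n_*$, \eqref{eq:elem} gives $M/2\le\nu\le2M$.
Hence $B_i\ge M^2h>h^3\ell^8$, a contradiction.

So $|I_i|<80h/M$. In particular $1<i<N$, and on the cell
\[
 \tau_i-\tau_{i-1}\le80h,\qquad\tau\in[\tfrac\varepsilon2,1-\tfrac\varepsilon2],\qquad
 \nu=n_*+V,\qquad o_i\le Ch\ell .
\]
The function $\phi$ varies by $h$ on each layer, and
$\int_{C_i}e^2\le h^3\ell^8$. Therefore
\begin{equation}\label{eq:reg}
 |e|+|\phi-n_*|+|\phi-a_i|\le Ch\ell^4\qquad\text{on }C_i .
\end{equation}
Thus $\phi$, $n_*$ and $a_i$ agree up to a factor $1+O(\ell^{-2})$. By
Lemma~\ref{lem:shape}(i), the regular intervals $I_i$ have total length
$O(\ell)$. Sums over regular cells therefore satisfy
\begin{equation}\label{eq:sums}
 \sum\frac h{a_i}\le C\ell,\qquad\sum\frac h{a_i^2}\le\frac C\varepsilon,\qquad
 \sum\Bigl(\omega_i+\int_{I_i}|V|\dd x\Bigr)\le Ch\ell^2 .
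\end{equation}

Put $s_i=\phi_*'(\tau_i)=O(\ell)$. We have
$\mathrm dn_*/\mathrm dt=\phi_*'(\tau)n_*/\phi$, and
$|\phi_*''|\le C\ell/\phi_*$ on $[h,1-h]$. Hence
\begin{equation}\label{eq:slope}
 \frac{\mathrm dn_*}{\mathrm dt}=s_i+O(h\ell^5/a_i)\qquad\text{on }C_i .
\end{equation}

\emph{Alignment.} On a regular cell,
$\tau_i-\tau_{i-1}-h=-\int_{C_i}(e+V)\phi^{-1}\dd t$. By \eqref{eq:reg} its
modulus is at most
\[
 \frac{h|\bar e_i|}{a_i}+\frac{Ch^3\ell^8}{a_i^2}+\int_{I_i}|V|\dd x .
\]
The Cauchy--Schwarz inequality and \eqref{eq:sums} give
\begin{equation}\label{eq:steps}
 \sum_{i\text{ regular}}|\tau_i-\tau_{i-1}-h|\le C\delta .
\end{equation}

Let $\hat\tau_i$ be the point of $[\varepsilon,1-\varepsilon]$ nearest to
$\tau_i$. Where $\tau\in[\varepsilon,1-\varepsilon]$ we have
$\nu\ge n_*/2\ge\varepsilon/2$, so \eqref{eq:elem} gives
$n_*\le4n+16\rho/\varepsilon^2$. For an inner cell that is not regular it
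follows that
\[
 h+\hat\tau_i-\hat\tau_{i-1}\le5h+\frac{16B_i}{\varepsilon^2}\le\frac{CB_i}{h^2\ell^8}.
\]
Replacing $\tau$ by $\hat\tau$ affects at most two regular cells, each by at
most $80h$. Hence $\sum_{i\text{ inner}}|\hat\tau_i-\hat\tau_{i-1}-h|\le C\delta$.

The inner cells are consecutive, and across them $\hat\tau$ runs from
$\varepsilon$ to $1-\varepsilon$. So there are at least $(1-C\delta)/h$ inner
cells. We conclude that
\begin{equation}\label{eq:align}
 \max_i|\tau_i-ih|\le C\delta,\qquad\#\{i:\ i\text{ is not regular}\}\le C\delta/h .
\end{equation}

\emph{The cell problem.} Let $i$ be regular, and let $\Var$ and $\Cov$ refer to
the uniform measure on $C_i$. By \eqref{eq:B} and \eqref{eq:reg},
\[
 R_i/h=\tfrac32\bar e_i^2+\tfrac32\Var(\phi-\nu)-\Var\phi+O(h^3\ell^{12}/a_i).
\]
By \eqref{eq:slope}, $\nu$ differs from an affine function of slope $s_i$ by
$O(h^2\ell^5/a_i+\omega_i)$. Replacing $\nu$ by that function changes
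$\Var(\phi-\nu)$ by at most $Ch\ell^4$ times this quantity. With
$j_i=w_{2i-1}-w_{2i-2}$, the definition of $\phi$ gives
\[
 \Var t=\frac{h^2}{12},\qquad\Var\phi=h^2\Bigl(\frac{j_i^2}4+\frac1{12}\Bigr),\qquad
 \Cov(\phi,t)=h^2\Bigl(\frac{j_i}8+\frac1{24}\Bigr).
\]
Consequently $R_i=\frac32h\bar e_i^2+h^3\mathcal G(s_i,j_i)$, up to errors whose
moduli sum to $O(h^3\ell^{13})$ by \eqref{eq:sums}. Here
\[
 \mathcal G(s,j)=\frac{j^2-3sj+s^2-s}8+\frac1{24}
 =\mathcal G_0(s)+\frac{2-s}8(j-s-1)+\frac{(j-s-1)^2}8,
\]
\[
 \mathcal G_0(s)=\frac16-\frac s4-\frac{s^2}8 .
\]
In particular $\mathcal G(s_i,j_i)\ge-C\ell^2$.

Call an index $i$ \emph{good} if cells $i$ and $i+1$ are regular for both $J$
and $J^-$. By \eqref{eq:align}, at most $C\delta/h$ indices are not good. Using
Proposition~\ref{prop:first} on the cells that are not regular, we obtain
\begin{equation}\label{eq:total}
 \sum_\pm\sum_iR_i\ge\frac{\mathsf D}{40}
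 +h^3\sum_\pm\sum_{i\text{ good}}\Bigl[\mathcal G_0(s_i)+\frac{2-s_i}8(j_i-s_i-1)\Bigr]
 -Ch^2\ell^2\delta-Ch^3\ell^{13}.
\end{equation}

\emph{The main term.} For good $i$,
\[
 h\mathcal G_0(s_i)=\int_{\tau_{i-1}}^{\tau_i}\mathcal G_0(\phi_*')\dd\tau
 +O\bigl(\ell^2|\tau_i-\tau_{i-1}-h|+h^2\ell^2/a_i\bigr).
\]
By \eqref{eq:steps} and \eqref{eq:align}, these intervals cover $(0,1)$ except
for a set of measure $O(\delta)$. Since $\delta\ge h$, the integral of
$1+\phi_*'^2$ over that set is $O(\ell^2\delta)$. Lemma~\ref{lem:shape}(ii) now
gives
\begin{equation}\label{eq:mainterm}
 h\sum_{i\text{ good}}\mathcal G_0(s_i)=-\cl+O(\ell^2\delta).
\end{equation}

\emph{The linear term.} Put $y_i=w_{2i}-N\phi_*(\tau_i)$ and
$\mathsf k_i=1+w_{2i}-w_{2i-1}$. The one-sided values of $\phi$ at $t=ih$ are
$h(1+w_{2i-1})$ and $hw_{2i}$. So for good $i$, \eqref{eq:reg} and
\eqref{eq:slope} give
\[
 y_{i-1},\,y_i,\,\mathsf k_i=O(\ell^4),\qquad hD_{2i}=2\phi_*(\tau_i)+O(h\ell^4),
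\]
\[
 j_i-s_i-1=y_i-y_{i-1}-\mathsf k_i+O(h\ell^5/a_i).
\]
The good indices form at most $C\delta/h$ runs. Along them $s_i$ is monotone, by
concavity of $\phi_*$, and of size $O(\ell)$. Summation by parts on each run and
\eqref{eq:sums} give
\[
 \sum_{i\text{ good}}(2-s_i)(j_i-s_i-1)
 =-\sum_{i\text{ good}}(2-s_i)\mathsf k_i+O(\ell^5\delta/h).
\]

By Proposition~\ref{prop:embed}(iii),
\[
 \sum_\pm(2-s_i^\pm)\mathsf k_i^\pm=\frac{\mathsf k_i^+}{hD_{2i}^+}
 \bigl[(2-s_i^+)hD_{2i}^+-(2-s_i^-)hD_{2i}^-\bigr].
\]
The function $(2-\phi_*')\phi_*$ has Lipschitz constant $O(\ell^2)$ on
$[h,1-h]$, and $|\tau_i^+-\tau_i^-|\le C\delta$ by \eqref{eq:align}. So the
bracket is $O(\ell^2\delta)$. The factor in front of it is $O(\ell^4/a_i^+)$.
Summing with \eqref{eq:sums}, we find
\begin{equation}\label{eq:linear}
 \sum_\pm\sum_{i\text{ good}}(2-s_i)(j_i-s_i-1)=O(\ell^7\delta/h).
\end{equation}

\emph{Conclusion.} The errors involving $\delta$ in
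\eqref{eq:total}--\eqref{eq:linear} contribute at most
\[
 Ch^2\ell^7\delta=C\bigl(h^3\ell^{13}+h^{3/2}\ell^4\sqrt{\mathsf D}+\mathsf D/\ell\bigr)
 \le\frac{\mathsf D}{80}+Ch^3\ell^{13}
\]
for large $N$. Hence
\[
 N^{-3}\bigl(\E_N(J)+\E_N(J^-)\bigr)\ge2(\cs-\cl h^2)+\frac{\mathsf D}{80}-Ch^3\ell^{13},
\]
which proves the first assertion.

Under the additional hypothesis, $\mathsf D\le Ch^3\ell^{13}$. Then
$\delta\le Ch\ell^6$, and $B_i\le Ch^3\ell^{13}$ for every cell. By
\eqref{eq:B}, $a_i$ is within $Ch\ell^7$ of the mean of $\nu$ on $C_i$. By
\eqref{eq:align}, Lemma~\ref{lem:shape}(i) and $\|V\|_\infty\le Ch\ell$, that
mean is within $Ch\ell^7$ of $\phi_*(ih)$. Multiplying by $N$ proves the second
assertion.
\end{proof}

\section{The sine energy and the main theorems}

\begin{proof}[Proof of Proposition~\ref{prop:sine}]
Put $\hbar=\pi/N$, $\theta_i=(i-\frac12)\hbar$, $\bar\theta_i=\pi-\theta_i$ and
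$S_i=\sin(i\hbar)$. Let $\psi_1\ne0$, and define $\psi_2,\dots,\psi_N$ by
\[
 S_i\psi_{i+1}+S_{i-1}\psi_{i-1}-2\sin\theta_i\,\psi_i=0\qquad(1\le i<N).
\]
Up to a diagonal congruence this is the three-term recurrence of $I-J_N^\star$.
The sequence $\bar\psi_i=\psi_{N+1-i}$ solves it from the other end. The formula
for the inverse of a tridiagonal matrix gives
\[
 d_i=\frac{2\sin\theta_i\,\psi_i\bar\psi_i}{\mathsf W},\qquad
 \mathsf W=S_l(\psi_{l+1}\bar\psi_l-\psi_l\bar\psi_{l+1})\quad(1\le l<N).
\]

\emph{An approximate solution.} Let $z=\cos\theta$ and
$\mathsf L=(1-z^2)\partial_z^2-2z\partial_z-\frac14$, so that $\mathsf LP=0$.
Taylor expansion gives
\[
 \frac{\sin(\theta+\frac\hbar2)f(\theta+\hbar)+\sin(\theta-\frac\hbar2)f(\theta-\hbar)}{\sin\theta}-2f(\theta)
 =\hbar^2\mathsf Lf+\frac{\hbar^4}{12}(\mathsf L^2+\partial_z^2)f+O(\hbar^6).
\]
Since $\mathsf L(zP')=2P''$, the function $f=P-\frac{\hbar^2}{24}zP'$ cancels
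the terms of order $\hbar^2$ and $\hbar^4$. It is even and analytic near
$\theta=0$. Near $\pi$, the $r$th derivatives of $P$ and $zP'$ in $\theta$ are
$O((\pi-\theta)^{-r})$ and $O((\pi-\theta)^{-r-2})$ for $r\ge1$. So the residual
of $f(\theta_i)$ in the recurrence is
$O(\hbar^6\bar\theta_i^{-6}\sin\theta_i)$ for $i<N$.

Choose $\psi_1=f(\theta_1)$ and put $e_i=\psi_i-f(\theta_i)$. Since
$S_i+S_{i-1}=2\sin\theta_i\cos\frac\hbar2$, summation of the recurrence gives
\[
 S_i|e_{i+1}-e_i|\le C\sum_{l\le i}\sin\theta_l\bigl(\hbar^2|e_l|+\hbar^6\bar\theta_l^{-6}\bigr).
\]
Sum once more, using
$\hbar\sin\theta_l\sum_{i=l}^{n-1}S_i^{-1}\le C\bar\theta_l/\bar\theta_n$ for
the first term. This yields
\[
 \bar\theta_n^4|e_n|\le C\hbar^4+C\hbar\sum_{l<n}\bar\theta_l^4|e_l| .
\]
By Gronwall's inequality, $e_n=O(\hbar^4\bar\theta_n^{-4})$.

\emph{The Wronskian.} The equation $\mathsf LP=0$ and the Wronskian recalled in
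Section~\ref{sec:embed} give
\[
 P(z)=P(0)\bigl(1+\tfrac18z^2\bigr)+P'(0)\bigl(z+\tfrac38z^3\bigr)+O(z^4),\qquad
 P(0)P'(0)=-\frac1\pi .
\]
Evaluate $\mathsf W$ at $l=\lfloor N/2\rfloor$ with $f$ in place of $\psi$; the
error is $O(\hbar^4)$. The term of order $\hbar$ in the resulting expression
does not depend on $l\hbar$. So replacing $l\hbar$ by $\pi/2$ costs another
$O(\hbar^4)$. With $\zeta=(1-\frac{\hbar^2}{24})\sin\frac\hbar2$,
\[
 \mathsf W=P(-\zeta)^2-P(\zeta)^2+O(\hbar^4)
 =\frac4\pi\zeta\Bigl(1+\frac{\zeta^2}2\Bigr)+O(\hbar^4)
 =2h\Bigl(1+\frac{\hbar^2}{24}+O(h^3)\Bigr).
\]

\emph{The sum.} With $t_i=(i-\frac12)h$, and $p_*$ regarded as a function of
$z$, we obtain
\[
 hd_i=\phi_*(t_i)+\hbar^2\phi_1(t_i)+O(h^3+h^4\underline t_i^{-3}),\qquad
 \phi_1=-\frac{\sin\theta}{24}\,\partial_z(zp_*).
\]
Here $\phi_1=O(1/\underline t)$. Both $(\phi_*^2)'''$ and $(\phi_*\phi_1)'$ are
$O(\underline t^{-1}\log(1/\underline t))$, and $(\phi_*^2)'=O(h\ell^2)$ at
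$t=h$ and $t=1-h$. Apply the midpoint rule on the cells $1<i<N$, and estimate
the two end cells directly. This gives
\[
 N^{-3}\E_N(J_N^\star)=\cs+2\hbar^2\int_0^1\phi_*\phi_1\dd t+O(h^3\ell^2).
\]
Finally, integration by parts yields
\[
 2\int_0^1\phi_*\phi_1\dd t=-\frac1{12\pi}\int_{-1}^1\sqrt{1-z^2}\,p_*\,\partial_z(zp_*)\dd z
 =-\frac1{24}\int_0^1p_*^2\dd t=-\frac{\cl}{\pi^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proofs of Theorems~\ref{thm:energy}, \ref{thm:main} and~\ref{thm:rigid}]
Since $d_i>0$ and $\sum_id_i=N^2$, we have $N^3\le\E_N\le N^4$ on the fiber.
Bounded values of $N$ are therefore absorbed into $C$. By density and
continuity it suffices to prove the lower bounds on $\Y_N$.

If $\E_N(J)$ or $\E_N(J^-)$ exceeds $\cs N^3$, then
Theorem~\ref{thm:energy}(i) is immediate. Otherwise it follows from
Proposition~\ref{prop:second}. Part (ii) follows in the same way from
Proposition~\ref{prop:first}. The last assertion is
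Proposition~\ref{prop:sine}.

Theorem~\ref{thm:main} follows from Theorem~\ref{thm:energy} and
\eqref{eq:corners}, whose right side does not depend on $\mu$ or $L$.

Under the hypothesis of Theorem~\ref{thm:rigid}, \eqref{eq:corners} bounds
$\E_N(J)$ and $\E_N(J^-)$ by $\E_N(J_N^\star)$. For large $N$,
Proposition~\ref{prop:sine} then shows that both hypotheses of
Proposition~\ref{prop:second} hold for $J_N^\star$ and for all matrices in
$\Y_N$ close enough to $J$. So $d_i(J)$ and $d_i(J_N^\star)$ are both within
$C\ell^7$ of $N\phi_*(ih)$.
\end{proof}

\end{document}
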